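\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ep}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\tO}{\tilde O}

\title{Contextual Stochastic Block Model: The Sharp Price of Adaptive Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing for communities in the two-community contextual stochastic block model, with fixed, known average degree $d>1$ and Gaussian covariates of dimension $p=n/\gamma$. Lu and Sen showed that the detection threshold is the curve $\lambda^2+\mu^2/\gamma=1$. We prove that a test which does not know how the signal is divided between the graph and the covariates cannot reach this curve, and we determine how close it can come. For bounded parameters, the information theoretic boundary for uniformly consistent detection is
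\[
\lambda^2+\frac{\mu^2}{\gamma}=1+(1+o(1))\Big(1+\frac{\mu^3}{\gamma}\Big)^{2/3}\Big(\frac{\log n}{n}\Big)^{1/3}.
\]
At any fixed fraction $c<1$ of the way from the curve to this boundary, each alternative is asymptotically singular to the null, yet the uniform mixture along any fixed arc is contiguous to it. The proof identifies the log-likelihood ratio, to leading order, at and slightly above the threshold.
\end{abstract}

\section{Introduction}

A network often comes with covariates at its nodes, and both may carry information about latent communities. An analyst rarely knows in advance which of the two is more informative. This article determines what that ignorance costs in the contextual stochastic block model \cite{YS,DSMM}.

Let $\sigma\in\{\pm1\}^n$ be uniform and let $u\sim\mathcal N(0,I_p)$ be independent of it. Given $(\sigma,u)$, we observe an adjacency matrix $\mathbf A$ and a covariate matrix $\mathbf B\in\mathbb R^{n\times p}$, with independent entries
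\[
A_{ij}\sim\mathrm{Ber}\Big(\frac{d+\lambda\sqrt d\,\sigma_i\sigma_j}{n}\Big)\quad(i<j),\qquad
B_{ij}\sim\mathcal N\Big(\sqrt{\frac\mu n}\,\sigma_iu_j,\,1\Big).
\]
Here $|\lambda|\le\sqrt d$ and $\mu\ge0$. Throughout, $d>1$ is fixed and known. We write $\gamma$ for the exact ratio $n/p$, and assume that it converges in $(0,\infty)$.

Confirming a conjecture of \cite{DSMM}, Lu and Sen \cite{LS} proved that this model is contiguous to the null model $(\lambda,\mu)=(0,0)$ if $\lambda^2+\mu^2/\gamma<1$, and asymptotically singular to it if $\lambda^2+\mu^2/\gamma>1$. They pose the problem with the composite alternative $(\lambda,\mu)\ne(0,0)$. Their test, however, counts cycles whose mix of graph and covariate steps is tuned to the ratio $\lambda^2:\mu^2/\gamma$. We ask how far their theorem can be pushed towards the critical curve without this tuning. Our answer has three parts.
\begin{itemize}
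\item[(i)] We prove a lower bound against all tests. When the ratio is unknown, contiguity persists \emph{above} the critical curve, over a distance of order $(\log n/n)^{1/3}$.
\item[(ii)] We show that the bound is attained, including its constant. When the ratio is known, there is no such loss.
\item[(iii)] For both purposes, we find the leading order of the log-likelihood ratio under the alternative in this range.
\end{itemize}

\subsection{Main Results}

Write the parameter in polar form,
\[
x=\Big(\lambda,\frac{\mu}{\sqrt\gamma}\Big)=\sqrt{1+\eps}\,(\cos\phi,\sin\phi),\qquad \phi\in[0,\pi].
\]
We call $\eps$ the \emph{excess} and $\phi$ the \emph{direction} of $x$. Let $\PP_x$ be the law of $(\mathbf A,\mathbf B)$, so that $\PP_0$ is the null. Set
\[
\kappa(\phi)=1+\sqrt\gamma\,\sin^3\phi,\qquad \be=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad \eps^*_n(\phi)=\kappa(\phi)^{2/3}\,\be .
\]
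On the critical curve, $\kappa=1+\mu^3/\gamma$. A sequence of randomized tests $\psi_n$ is \emph{uniformly consistent} against sets $\Theta_n$ if $\EE_0\psi_n\to0$ and $\inf_{x\in\Theta_n}\EE_x\psi_n\to1$.

\begin{theorem}[Adaptive detection]\label{thm:main}
Fix $\bar\mu<\infty$.
\begin{enumerate}
\item Let $0\le c<1$, and let $J\subset[0,\pi]$ be a fixed interval of positive length. Let $\bar\PP$ be the mixture of $\PP_x$ with $\phi$ uniform on $J$ and $\eps=c\,\eps_n^*(\phi)$. There is $C<\infty$ such that, for all $\alpha\in(0,1]$ and all tests,
\[
\limsup_n\EE_0\psi_n\le\alpha\quad\Longrightarrow\quad\limsup_n\bar\EE\psi_n\le C\sqrt{\alpha\log(e/\alpha)}.
\]
In particular, $\bar\PP$ is contiguous to $\PP_0$.
\item If $c>1$, there are uniformly consistent tests against $\{x:\eps\ge c\,\eps_n^*(\phi),\ \mu\le\bar\mu\}$.
\item For each $\phi_0$, there are uniformly consistent tests against $\{x:\phi=\phi_0,\ \eps\ge0,\ \mu\le\bar\mu\}$.
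\end{enumerate}
\end{theorem}

Thus any fixed interval of uncertainty about the direction incurs the full price. By part 3, the phenomenon does not occur with the graph alone or with the covariates alone. We make no claim about the case $c=1$, or about the running time of the tests.

The second result describes the likelihood ratio. We need it for mixtures over small sets of parameters.

\begin{definition}[Cells]
An $\eta$-cell with excess $\eps$ is a set of parameters such that $|x\cdot x'-(1+\eps)|\le n^{-1/3-\eta}$ for all $x,x'$ in the set, including $x=x'$.
\end{definition}

A single point is a cell. A cell has diameter at most $2n^{-1/6-\eta/2}$, and its angular width can be of that order.

\begin{theorem}[Likelihood ratio]\label{thm:lr}
Fix $\eta>0$ and $C_0<\infty$. For each $n$, let $\pi$ be a probability measure on an $\eta$-cell with excess $\eps\in[0,C_0\be]$, and let $\kappa=\kappa(\phi)$ for the direction $\phi$ of some point of the cell. Put $\PP_\pi=\int\PP_x\,\pi(dx)$. Then, under $\PP_\pi$,
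\[
\log\frac{d\PP_\pi}{d\PP_0}=\frac{\log n}{12}+\frac{n\eps^3}{12\kappa^2}+o_P(\log n).
\]
\end{theorem}

Since the sequences of cells and priors are arbitrary, the convergence is uniform over them. Theorem~\ref{thm:lr} explains the constant in Theorem~\ref{thm:main}. At excess $c\,\eps^*_n$, the likelihood ratio of the true cell is about $n^{(1+c^3)/12}$, and there are about $n^{1/6}$ cells to search. These balance at $c=1$.

\subsection{Related Literature}

Contiguity below the Kesten--Stigum threshold of the two-community block model, and detection by cycles above it, are due to Mossel, Neeman and Sly \cite{MNS}. Gong, Huang and Li \cite{GHL} extend the threshold of \cite{LS} to several sparse layers with noisy labels, and attain it in polynomial time. For Gaussian two-view models, Du, Hu and Lepsveridze \cite{DHL} give spectral tests that do not need the parameters. These results concern parameters at a fixed distance from the threshold, where the effect studied here is invisible.

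Near criticality, the closest results are for dense models. Johnstone, Klochkov, Onatski and Pavlyshyn \cite{JKOP} find the null distribution of the log-likelihood ratio in the spherical spiked Wigner model, and Collins-Woodfin and Le \cite{CL} treat the bipartite spherical free energy. For the Sherrington--Kirkpatrick model at its critical temperature, Du and Huang \cite{DH} prove a central limit theorem with variance $\frac16\log n$ and show that the overlap has order $n^{-1/3}$. See \cite{DGHL} for perceptron models. The term $\frac1{12}\log n$ in Theorem~\ref{thm:lr} is what these works lead one to expect. Our setting has a bounded degree graph and a composite alternative, and we work under that alternative, a diverging number of $n^{-1/3}$ windows above the threshold. To our knowledge, even the order of the adaptive boundary was not known.

A price for adaptation is familiar in nonparametric testing \cite{Sp}. Logarithmic covariances for likelihood ratio processes in spiked models appear in \cite{JO}.

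\subsection{Technical Contributions}

At criticality, the mixed second moment of the likelihood ratios in two directions at distance $\delta$ has order $1/\delta$, which just fails to be integrable. We repair this by truncating at every scale, as in the theory of Gaussian multiplicative chaos \cite{Ka,Be}. Theorem~\ref{thm:lr} supplies the truncation at the smallest scale.

For Theorem~\ref{thm:lr} we use Talagrand's cavity method \cite{Ta}, applied to likelihood ratios in \cite{EJ,EKJ}. We also use the standard device of adding weak side information \cite{Mon}, here of strength $h$. As a function of the signal strength and of $h$, the free energy is usually analyzed through a Hamilton--Jacobi equation \cite{Mou}. That route needs concentration of the overlap, which is delicate so near the threshold. Our main observation is that one cavity identity makes the equation \emph{linear}. Its characteristics are parabolas, and one of them joins the supercritical model with excess $\eps$ to the subcritical model with excess $-\eps$.

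For the upper bound, we avoid analyzing a misspecified posterior. We treat the position of $x$ in its cell as one more hidden variable, and then apply the minimax theorem.

\medskip\noindent
\textbf{Organization:} Section~\ref{sec:det} deduces Theorem~\ref{thm:main} from Theorem~\ref{thm:lr} and a tail bound. Section~\ref{sec:lr} derives these two results from cavity identities, which are proved in Section~\ref{sec:cav}.

\section{Detection}\label{sec:det}

We always take $n$ large and, without loss of generality, $\eta<1/20$. Constants $C$ may depend on the quantities fixed in the statements. Except in the proof of parts 2 and 3 of Theorem~\ref{thm:main}, all parameters have excess in $[0,C_0\be]$. Hence $\theta=\lambda/\sqrt d$ stays bounded away from $\pm1$.

We condition each $u_j$ on $|u_j|\le2\sqrt{\log n}$. This changes each likelihood ratio by $O(1/n)$ in $L^1(\PP_0)$, so it affects neither theorem. The $u_j$ remain symmetric and $1$-subgaussian, with variance in $[1-1/n,1]$. We write $\Ep$ for the expectation over the prior of the hidden variables.

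\subsection{Revealing the data gradually}

Enlarge the null space by independent uniform variables $U_e\in[0,1]$, one for each pair $e$ of vertices, and by independent Brownian motions $W_{ij}$ and $W_i$, with $B_{ij}=W_{ij}(1)$. Let $\xi_e=(A_e-d/n)/(1-d/n)$. Then $\EE_0\xi_e=0$, $\EE_0\xi_e^2=d/(n-d)$, and $\EE_0\xi_e^k=d/n+O(n^{-2})$ for $k\ge2$. For $z=(x,\sigma,u)$, $t\in[\frac12,1]$ and $h\ge0$, define
\begin{equation}\label{eq:w}
w_{t,h}(z)=\prod_{e=\{i,j\}:\,U_e\le t}(1+\theta\xi_e\sigma_i\sigma_j)\,
\prod_{i\le n,\,j\le p}e^{\sqrt{\mu/n}\,\sigma_iu_jW_{ij}(\sqrt t)-\sqrt t\mu\sigma_i^2u_j^2/(2n)}\,
\prod_{i\le n}e^{\sigma_iW_i(h)-h\sigma_i^2/2}.
\end{equation}
Let $\mathcal F_t$ be generated by the pairs $(U_e,A_e)$ with $U_e\le t$ and by the $W_{ij}$ up to time $\sqrt t$. For fixed $x$, the process $L_x(t)=\Ep\, w_{t,0}(z)$ is an $\mathcal F_t$-martingale, and $L_x(1)=d\PP_x/d\PP_0$. We extend $\PP_x$ to the enlarged space using this density.

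Given $z$ and $z'$, put
\[
R=\frac{\sigma\cdot\sigma'}{n},\qquad Q=\sqrt{t\mu\mu'}\,\frac{u\cdot u'}{n},\qquad
\zeta_{\{i,j\}}=\frac{\lambda\lambda'}{n-d}\,\sigma_i\sigma_j\sigma_i'\sigma_j'.
\]
Since $\sum_e\zeta_e=\lambda\lambda'nR^2/2+O(1)$, we have
\begin{equation}\label{eq:ann}
\EE_0[w_{t,h}(z)w_{t,h}(z')]=e^{nR(Q+h)}\prod_e(1+t\zeta_e)\le C\exp\Big(n\Big[\frac{t\lambda\lambda'}{2}R^2+RQ+hR\Big]\Big).
\end{equation}
As in \cite{LS}, we truncate the norm of $u$. Let $\mathcal S=\{\|u\|^2\le(1+n^{-2/5})p\}$. Its complement has prior probability at most $e^{-n^{1/6}}$. For $u\in\mathcal S$, $y\in\mathbb R$ and $\beta\in[0,1)$, subgaussianity gives
\begin{equation}\label{eq:sg}
\Ep_{u'}\,e^{y\sqrt{\mu\mu'}\,u\cdot u'}\le\exp\Big((1+n^{-2/5})\frac{\mu\mu'}{\gamma}\,\frac{ny^2}{2}\Big),
\qquad \Ep\, e^{\beta nR^2/2}\le(1-\beta)^{-1/2}.
\end{equation}
Let $\tilde L_x(t)=\Ep[\one_{\mathcal S}(u)w_{t,0}(z)]$. By \eqref{eq:ann} and \eqref{eq:sg},
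\begin{equation}\label{eq:two}
\EE_0[\tilde L_x(t)\tilde L_{x'}(t)]\le C\,(1-t\,x\cdot x'-2n^{-2/5})^{-1/2}
\end{equation}
whenever the expression in parentheses is positive. This bounds the typical size of $L_x(t)$ under $\PP_x$ by $(1-t)^{-1/2}$. We need a smaller exponent, which is established in Section~\ref{sec:lr}.

\begin{proposition}\label{prop:tail}
Let $s=\eta/10$. For $\frac12\le t\le1-2n^{-1/3+\eta}$ and $1\le M\le\sqrt n$, uniformly over $x$ with excess in $[0,C_0\be]$,
\[
\PP_x\big(L_x(t)>M(1-t)^{-1/3}\big)\le CM^{-s}(1-t)^{s/30}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part 1]
Choose $\eta$ with $(1+c^3)/12<1/6-2\eta$, and fix $M\ge e$. Call $k\ge1$ admissible if $2^{-k}\ge2n^{-1/3+\eta}$. Define
\[
E_{x,k}=\{L_x(1-2^{-k})\le M2^{k/3}\},\qquad
E_x=\{L_x(1)\le n^{1/6-2\eta}\}\cap\bigcap_{k\text{ admissible}}E_{x,k}.
\]
Let $\Lambda$ be the average of $\tilde L_x(1)\one_{E_x}$ over $\phi\in J$. Then $\Lambda\le d\bar\PP/d\PP_0$. Theorem~\ref{thm:lr} and Proposition~\ref{prop:tail} give $\EE_0\Lambda\ge1-CM^{-s}-o(1)$. Consequently
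\begin{equation}\label{eq:power}
\bar\EE\psi_n\le\big(\EE_0\psi_n\cdot\EE_0\Lambda^2\big)^{1/2}+CM^{-s}+o(1).
\end{equation}
To bound $\EE_0\Lambda^2$, take two parameters $x,x'$ of the mixture and set
\[
\delta=|\phi-\phi'|,\qquad I=\EE_0[\tilde L_x(1)\tilde L_{x'}(1)\one_{E_x}].
\]
We always have $I\le n^{1/6-2\eta}$. So the pairs with $\delta<n^{-1/6+\eta}$ contribute $o(1)$.

Now let $\delta\ge n^{-1/6+\eta}$. Then $\be=o(\delta^2)$, so $x\cdot x'\le1-\delta^2/6$, and \eqref{eq:two} gives $I\le C/\delta$. For a second bound, choose $k$ with $\delta^2/200<2^{-k}\le\delta^2/100$. This $k$ is admissible. Put $t=1-2^{-k}$, $w=w_{t,0}(z)$ and $w'=w_{t,0}(z')$. Then
\[
\EE_0[w_{1,0}(z)w_{1,0}(z')\mid\mathcal F_t]=ww'K,\qquad
K=e^{(1-\sqrt t)\sqrt{\mu\mu'}R\,u\cdot u'}\prod_{e:\,U_e>t}(1+\zeta_e).
\]
Since $E_x\subset E_{x,k}\in\mathcal F_t$, the Cauchy--Schwarz inequality with weight $ww'$ yields
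\begin{equation}\label{eq:cs}
I^2\le\EE_0[\one_{E_{x,k}}L_x(t)L_{x'}(t)]\cdot\Ep\big[\one_{\mathcal S}(u)\,\EE_0[ww'K^2]\big].
\end{equation}
The first factor is at most $M2^{k/3}\le CM\delta^{-2/3}$. In the second,
\[
\EE_0[ww'K^2]=e^{(2-\sqrt t)\sqrt{\mu\mu'}R\,u\cdot u'}\prod_e\big[t(1+\zeta_e)+(1-t)(1+\zeta_e)^2\big],
\]
and the product is at most $C\exp((2-t)\lambda\lambda'nR^2/2)$. Averaging over $u'$ by \eqref{eq:sg} leaves at most $Ce^{\beta nR^2/2}$, where
\[
\beta=(2-t)\lambda\lambda'+(2-\sqrt t)^2(1+n^{-2/5})\frac{\mu\mu'}{\gamma}\le x\cdot x'+4(1-t)\le1-\frac{\delta^2}{10}.
\]
The second factor in \eqref{eq:cs} is therefore at most $C/\delta$. We conclude that
\[
\EE_0\Lambda^2\le o(1)+C\int_0^\pi\min\{\delta^{-1},\sqrt M\,\delta^{-5/6}\}\,d\delta\le C\log M.
\]
Taking $M=(e/\alpha)^{1/s}$ in \eqref{eq:power} proves the power bound. Contiguity follows on letting $\alpha\downarrow0$.
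\end{proof}

\begin{proof}[Proof of parts 2 and 3]
Consider an $\eta$-cell as in Theorem~\ref{thm:lr} with $n\eps^3/\kappa^2\ge b^3\log n$, for a constant $b\ge0$. Put $a_n=n^{\eta-(1+b^3)/12}$. For any prior $\pi$ on the cell, the test $\one\{d\PP_\pi/d\PP_0\ge1/a_n\}$ has level at most $a_n$. By Theorem~\ref{thm:lr}, its power under $\PP_\pi$ is $1-o(1)$, uniformly over cells and priors.

The tests of level at most $a_n$ form a convex, weak-$*$ compact subset of $L^\infty(\PP_0)$. The power $\EE_\pi\psi$ is affine in each argument and weak-$*$ continuous in $\psi$. Under these conditions the minimax theorem \cite{Fan} gives $\max_\psi\inf_\pi\EE_\pi\psi=\inf_\pi\max_\psi\EE_\pi\psi$. So a single test of level at most $a_n$ has power $1-o(1)$ at every point of the cell, uniformly over cells.

For part 2, take $3\eta<(c^3-1)/12$. Cut the alternative along a grid of mesh $n^{-1/3-\eta}/10$ in $\eps$ and $n^{-1/6-\eta/2}/10$ in $\phi$. There are at most $n$ nonempty pieces. Choose a point in each, with coordinates $(\eps_1,\phi_1)$.

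At most $n^{1/6+2\eta}$ pieces have $\eps_1\le3\eps_n^*(\phi_1)$. Each is an $\eta$-cell with excess $\eps_1$, and we use the test above with $b=c$.

For any other piece, multiplication by a suitable $\varrho\in(0,1)$ gives an $\eta$-cell with excess $3\eps^*_n(\phi_1)$. We can turn a sample of $\PP_x$ into a sample of $\PP_{\varrho x}$ without knowing $x$. Resample each $A_e$ from $\mathrm{Ber}(d/n)$ with probability $1-\varrho$, and replace $\mathbf B$ by $\sqrt\varrho\,\mathbf B+\sqrt{1-\varrho}\,\mathbf Z$, where $\mathbf Z$ is fresh standard Gaussian noise. We then use the test with $b=3$, whose level is at most $n^{-2}$.

Reject if any of these tests rejects. The power tends to one uniformly, and the level is at most
\[
n^{1/6+3\eta-(1+c^3)/12}+n^{-1}=o(1).
\]
Part 3 is the same argument with $c=0$ and $3\eta<1/12$. There are now at most $n^{2\eta}$ pieces of the first kind.
\end{proof}

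\section{Likelihood ratio expansion}\label{sec:lr}

Fix a cell, a prior $\pi$, and $\eps,\kappa$ as in Theorem~\ref{thm:lr}. From now on $\Ep$ also averages over $x\sim\pi$. Put
\[
L=\Ep\,w_{t,h}(z),\qquad \tau=t(1+\eps)-1,\qquad \ell=\log n .
\]
Thus $\tau$ is the excess of the data revealed by time $t$. At $(\tau,h)=(\eps,0)$ we have $L=d\PP_\pi/d\PP_0$.

Let $\langle\cdot\rangle$ denote the average over independent replicas $z^a=(x_a,\sigma^a,u^a)$ from the posterior, which has density $w_{t,h}/L$ with respect to the prior. The parameters of replica $a$ are $\lambda_a,\mu_a,\theta_a$. For a set $S$ of at least two replicas, define
\[
R_S=\frac1n\sum_{i\le n}\prod_{a\in S}\sigma_i^a,\qquad Q_{ab}=\sqrt{t\mu_a\mu_b}\,\frac{u^a\cdot u^b}{n},\qquad R=R_{12},\qquad Q=Q_{12}.
\]
Since $\langle R_S^2\rangle=n^{-2}\sum_{i,j}\langle\sigma_i\sigma_j\rangle^{|S|}$, we have
\begin{equation}\label{eq:multi}
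\frac1n\le\langle R_{1234}^2\rangle\le\langle R^2\rangle,\qquad \langle R_{123}^2\rangle^2\le\langle R^2\rangle\langle R^2_{1234}\rangle .
\end{equation}
For a bounded function $g$, let
\[
\nu_g(F)=\EE_0\big[L\,g(\log L)\langle F\rangle\big].
\]
When $g\equiv1$ we write $\nu$. This is the expectation under the planted model. Set $r=\nu(R^2)$ and $\|g\|=\max_{0\le j\le3}\|g^{(j)}\|_\infty$.

We work in two regimes, each with its own scale $\rho$:
\[
\begin{array}{llll}
\text{(I)}&\tau\le-n^{-1/3+\eta},& h=0,&\rho=n^{-1/3-\eta/3};\\[2pt]
\text{(II)}&-n^{-1/3+\eta}\le\tau\le\eps,\quad& 0\le h\le n^{-2/3}\ell,\quad&\rho=n^{-1/7}.
\end{array}
\]
We write $a\lesssim b$, or $a=\tO(b)$, if for every $\delta>0$ we have $|a|\le n^\delta b$ for large $n$. All such bounds are uniform over the cell, the prior, the point $(\tau,h)$ and the function $g$.

\begin{proposition}[Cavity identities]\label{prop:cav}
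Let $\|g\|\le1$. In both regimes $r\lesssim\rho^2$, and
\begin{align}
\nu_g(t\lambda_1\lambda_2R^2+RQ)&=(1+\tau)\,\nu_g(R^2)+\tO(\rho r),\label{eq:a}\\
\nu_g(R_{1234}^2)&\le C\nu_g(1)/n+\tO(\rho r)\qquad\text{if }g\ge0.\label{eq:b}
\end{align}
In regime (I),
\begin{equation}\label{eq:c}
|\tau|\,\nu_g(R^2)=\nu_g(1)/n+\tO(n^{-1-\eta}).
\end{equation}
In regime (II),
\begin{equation}\label{eq:d}
\big|\kappa\,\nu_{g-g'}(R_{13}R_{23})-h\,\nu_g(1)-\tau\,\nu_g(R)\big|\le n^{-\eta/3}\big(r+n^{-2/3-\eta}\big).
\end{equation}
\end{proposition}

We defer the proof to Section~\ref{sec:cav}, and first draw two consequences.

\begin{lemma}\label{lem:der}
Let $G$ be smooth and bounded, with bounded derivatives, and put $g=G'+G''$. Suppose that $|g|,|g'|\le g^*$, where $g^*$ is bounded and $\log g^*$ is $1$-Lipschitz. Then $\partial_h\nu_G(1)=\frac n2\nu_g(R)$. Moreover, in both regimes,
\[
\Big|\partial_\tau\nu_G(1)-\frac n4\nu_g(R^2)\Big|\le C_d\,n\sqrt{\nu_{g^*}(R^2)\,\nu_{g^*}(R^2_{1234})}+\|g\|\,\tO(n\rho r),
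\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Write $\nu_G(1)=\EE_0\Phi(L)$ with $\Phi(L)=LG(\log L)$. Then $L\Phi''(L)=g(\log L)$ and $L^2\Phi'''(L)=(g'-g)(\log L)$. The motions $W_i$ give $L$ the quadratic variation $nL^2\langle R\rangle\,dh$. The motions $W_{ij}$ give it $\frac n{2t}L^2\langle RQ\rangle\,dt$. It\^o's formula proves the first claim, and shows that the covariates contribute $\frac n{4t}\nu_g(RQ)$ to $\partial_t\nu_G(1)$.

For $e=\{i,j\}$ let $N_e=\langle\theta\sigma_i\sigma_j\rangle$. Let $L^\circ$ and $N_e^\circ$ be the values of $L$ and $N_e$ when the factor of $e$ is deleted from \eqref{eq:w}. The expectation $\EE_0\Phi(L)$ is affine in the probability that $e$ is revealed. By Taylor's formula, its slope is
\[
\EE_0\big[\Phi(L^\circ(1+\xi_eN^\circ_e))-\Phi(L^\circ)\big]
=\frac{d}{2(n-d)}\EE_0\big[L^\circ g(\log L^\circ)(N_e^\circ)^2\big]+O\Big(\frac1n\EE_0\big[L^\circ g^*(\log L^\circ)|N_e^\circ|^3\big]\Big).
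\]
If $A_e=0$, then $L=L^\circ(1+O(1/n))$ and $N_e=N_e^\circ+O(1/n)$. The event $A_e=1$ has probability $d/n$ and is independent of $(L^\circ,N_e^\circ)$. On that event $\log(L/L^\circ)$ is bounded. So removing the superscripts on the right costs $O(n^{-2}\nu_{g^*}(1))$.

Now sum over $e$, using
\[
\sum_eN_e^2=\frac{n^2}2\langle\theta_1\theta_2R^2\rangle+O(n),\qquad
\sum_e|N_e|^3\le\Big(\sum_eN_e^2\sum_eN_e^4\Big)^{1/2}\le n^2\sqrt{\langle R^2\rangle\langle R^2_{1234}\rangle}.
\]
The graph contributes $\frac n4\nu_g(\lambda_1\lambda_2R^2)$, up to the first error term of the lemma. That term also absorbs $O(\nu_{g^*}(1))$, by \eqref{eq:multi}. Finally apply \eqref{eq:a} and $d\tau/dt=(1+\tau)/t$.
\end{proof}

Next we bound the overlap in regime (II). Let $\bar\sigma=\langle\sigma\rangle$, $X=\langle\sigma\sigma^\top\rangle/n$ and $\Sigma=X-\bar\sigma\bar\sigma^\top/n$. Define
\[
q=\nu(R),\qquad \tilde r=\nu(R_{13}R_{23}),\qquad \Gamma=\nu(\|\Sigma\|_F^2).
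\]
We have $\langle R\rangle=\|\bar\sigma\|^2/n$ and $\langle R^2\rangle=\|X\|_F^2$. Also $\langle R_{13}R_{23}\rangle=\langle R^2\rangle-\operatorname{tr}(X\Sigma)$, and this is at least $\langle R\rangle^2$ by Jensen's inequality. Hence $q\ge0$ and
\begin{equation}\label{eq:thermal}
q^2\le\tilde r\le r\le2\tilde r+2\Gamma,\qquad \nu\big(|\langle R^2-R_{13}R_{23}\rangle|\big)\le\sqrt{r\Gamma},\qquad \partial_hq=n\Gamma .
\end{equation}
For the last identity, note that under the planted law $d\bar\sigma=n\Sigma\,d\hat W(h)$, where $\hat W$ is the innovation Brownian motion of $(W_i)$. Further, $r$ is nondecreasing in $h$, since $X$ is a martingale in $h$ under that law.

\begin{lemma}\label{lem:ov}
Fix $\tau$ as in regime (II), and let $H=O(\be^2)$. Suppose that either
\[
\text{(a) }\ H\ge\max\{\tau_+^2,\,n^{-2/3}\},\qquad\text{or}\qquad\text{(b) }\ \tau<0\ \text{ and }\ H\ge\frac1{n|\tau|}.
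\]
Then $r\le31H$ for all $h\le H$.
\end{lemma}

\begin{proof}
View all quantities as functions of $h$, and put $H'=3H+n^{-\eta/3}r(2H)$. In both cases $H\ge n^{-2/3-\eta}$. Since $\kappa\ge1$, \eqref{eq:d} with $g\equiv1$ gives
\[
q^2\le\tilde r\le H'+\tau q\qquad\text{for }h\le2H.
\]
In case (a), this implies $q\le2\sqrt{H'}$ and $\tilde r\le3H'$. In case (b), it implies $q\le H'/|\tau|$ and $\tilde r\le H'$. By \eqref{eq:thermal}, some $h\in[H,2H]$ has $\Gamma(h)\le q(2H)/(nH)$, which is at most $2H'$ in both cases. Therefore
\[
r(H)\le r(h)\le10H'=30H+10n^{-\eta/3}r(2H).
\]
The hypotheses are preserved when $H$ is doubled. Iterating $\lceil6/\eta\rceil$ times and using $r\le1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lr}}

For a centering $m\in\mathbb R$, put
\[
G(y)=e^{-(y-m)^2/\ell^2},\qquad \mathcal A(\tau,h,m)=\nu_G(1).
\]
We must show that $\mathcal A(\eps,0,m)\to1$ for $m=\ell/12+n\eps^3/(12\kappa^2)$. We move $(\tau,h,m)$ along a path on which $\mathcal A$ is nearly constant.

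With $g=G'+G''$, we have $\|g\|=O(1/\ell)$ and $\|g'\|_\infty=O(1/\ell^2)$. So Lemma~\ref{lem:der} applies with a constant $g^*=O(1/\ell)$. In addition,
\[
\partial_m\mathcal A=-\nu_g(1)+O(\ell^{-2}).
\]

\noindent\textbf{Starting point.} Take $t=\frac12$ and $h=0$, and let $\tilde L=\int\tilde L_x(\frac12)\,\pi(dx)$. Then $\EE_0\tilde L^2\le C$ by \eqref{eq:two}, and $\EE_0(L-\tilde L)\le e^{-n^{1/6}}$. Splitting according to whether $L\le2\tilde L$, we get
\begin{equation}\label{eq:start}
\EE_0[L\min\{L,n\}]\le4\,\EE_0\tilde L^2+2n\,\EE_0(L-\tilde L)\le C.
\end{equation}
Also $\EE_0[L\one\{L\le\delta\}]\le\delta$ for every $\delta>0$. So $\log L$ is tight under the planted law, and $\mathcal A\to1$ for bounded $m$.

\medskip\noindent\textbf{The subcritical range.} Keep $h=0$ and increase $\tau$ to $-n^{-1/3+\eta}$, with $m=\frac14\log(1/|\tau|)$. Here $\rho r\lesssim n^{-1-\eta}$. By \eqref{eq:b} and \eqref{eq:c}, we have $\nu(R^2_{1234})\le C/n$ and $r\le2/(n|\tau|)$. By Lemma~\ref{lem:der} and \eqref{eq:c}, the two terms $\pm\nu_g(1)/(4|\tau|)$ in the total derivative cancel, leaving
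\[
\Big|\frac{d\mathcal A}{d\tau}\Big|\le\frac{C}{\ell^2|\tau|}+\frac{C}{\ell\sqrt{|\tau|}}.
\]
Thus $\mathcal A$ changes by $o(1)$, and we arrive at $m=(\frac1{12}-\frac\eta4)\ell$.

\medskip\noindent\textbf{The intermediate range.} Keep $h$ and $m$ fixed and increase $\tau$ to $-\eps$. Lemma~\ref{lem:ov} gives
\[
r\le31\min\{1/(n|\tau|),\,n^{-2/3}\}.
\]
Lemma~\ref{lem:der} and \eqref{eq:multi} give $|\partial_\tau\mathcal A|=O(nr/\ell)$. So $\mathcal A$ changes by $O(\eta)+o(1)$, where the implied constant depends only on $d$.

\medskip\noindent\textbf{Crossing the threshold.} Take $h_0\in[0,n^{-2/3}]$. First raise $h$ from $0$ to $h_0$. Then follow the parabola
\[
h=h_0+\frac{\eps^2-\tau^2}{4\kappa},\qquad \frac{dm}{d\tau}=\frac{n(h-h_0)}{4\kappa},\qquad -\eps\le\tau\le\eps .
\]
Finally lower $h$ from $h_0$ to $0$. Throughout, Lemma~\ref{lem:ov} gives $r\le C\be^2$, and hence $q\le C\be$. The two moves at fixed $\tau$ change $\mathcal A$ by $O(nh_0\be/\ell)=o(1)$.

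On the parabola, \eqref{eq:b} gives $\nu(R_{1234}^2)=o(\be^2)$. Since $dh/d\tau=-\tau/(2\kappa)$, Lemma~\ref{lem:der} yields
\[
\frac{d\mathcal A}{d\tau}=\frac{n}{4\kappa}\Big[\kappa\,\nu_g(R^2)-\tau\,\nu_g(R)-h\,\nu_g(1)\Big]+o\Big(\frac{n\be^2}{\ell}\Big).
\]
By \eqref{eq:d}, \eqref{eq:thermal} and $\|g'\|_\infty=O(\ell^{-2})$, the bracket is $O(\sqrt{r\Gamma}/\ell)+o(\be^2/\ell)$. We now average over $h_0\in[0,n^{-2/3}]$. For each $\tau$, the identity $\partial_hq=n\Gamma$ shows that the average of $\Gamma$ is at most $C\be n^{-1/3}=o(\be^2)$. So the averaged change of $\mathcal A$ along the parabola is $o(n\be^3/\ell)=o(1)$. The endpoints of the three-part path do not depend on $h_0$, and along it $m$ increases by
\[
\frac{n}{16\kappa^2}\int_{-\eps}^{\eps}(\eps^2-\tau^2)\,d\tau=\frac{n\eps^3}{12\kappa^2}.
\]

A last shift of $m$ by $\eta\ell/4$ changes $\mathcal A$ by $O(\eta)$. Altogether,
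\[
\mathcal A\Big(\eps,\,0,\,\frac{\ell}{12}+\frac{n\eps^3}{12\kappa^2}\Big)\ge1-O(\eta)-o(1).
\]
An $\eta$-cell is also an $\eta'$-cell for every $\eta'<\eta$, so we may let $\eta\downarrow0$. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

Take $\pi=\delta_x$ and $h=0$. In the stated range of $t$ we are in regime (I), and $(1-t)/2\le|\tau|\le1-t$.

Fix a smooth odd function $\chi$ with $\chi(y)=y$ on $[-1,1]$, $0\le\chi'\le1$, $|\chi|\le2$, and $\chi'$ compactly supported. Put $G(y)=\exp(s\ell\chi(y/\ell))$ and $\mathcal A=\nu_G(1)$. Then $n^{-2s}\le G\le n^{2s}$, each derivative of $G$ is $O(G)$, and
\[
g=G'+G''\le s(1+s+o(1))\,G.
\]
Apply \eqref{eq:b} and \eqref{eq:c} to $G/\|G\|$. After rescaling, the errors are $\tO(n^{2s-1-\eta})$. This is $o(\mathcal A/n)$, because $4s<\eta$. Hence
\[
\nu_G(R^2)\le\frac{(1+o(1))\mathcal A}{n|\tau|},\qquad \nu_G(R_{1234}^2)\le\frac{C\mathcal A}{n}.
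\]
Since $(1+s)/4<0.3$, Lemma~\ref{lem:der} with $g^*=CG$ gives
\[
\partial_\tau\log\mathcal A\le\frac{0.3\,s}{|\tau|}+\frac{C}{\sqrt{|\tau|}}.
\]
At $t=\frac12$ we have $\mathcal A\le C$, by \eqref{eq:start} and $G(\log L)\le1+\min\{L,n\}$. Therefore $\mathcal A\le C(1-t)^{-0.3s}$. The function $G$ is nondecreasing, and it equals $M^s(1-t)^{-s/3}$ at $\log(M(1-t)^{-1/3})$. Markov's inequality finishes the proof. \qed

\section{Cavity Identities: Proof of Proposition~\ref{prop:cav}}\label{sec:cav}

\subsection{An a priori bound}

\begin{lemma}\label{lem:apriori}
In both regimes, the event $\{|R|>\rho\text{ or }|Q|>7\rho\}$ has $\nu$-probability at most $\exp(-n^{\eta/4})$.
\end{lemma}

\begin{proof}
Under $\nu$, a single replica has the prior law. So it is enough to bound the part $E$ of this event on which $u^1\in\mathcal S$. By Cauchy--Schwarz,
\[
\nu(E)^2\le\EE_0[L^2\langle\one_E\rangle]=\Ep\big[\one_E\,\EE_0[w_{t,h}(z^1)w_{t,h}(z^2)]\big].
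\]
Under the prior, $R=y$ has probability at most $\exp(-n(y^2/2+y^4/12))$. By \eqref{eq:ann} and \eqref{eq:sg}, each of the at most $n+1$ values with $|y|>\rho$ contributes at most
\[
C\exp\Big(n\Big[\big(\tau+o(n^{-1/3})\big)\frac{y^2}2+h|y|-\frac{y^4}{12}\Big]\Big).
\]
The exponent is at most $-n^{\eta/3}/4$ in regime (I), and at most $-n\rho^4/24$ in regime (II).

On $\{|R|\le\rho\}$, use $\one\{|Q|>7\rho\}\le\sum_\pm e^{\pm n\rho Q-7n\rho^2}$. Then \eqref{eq:ann} and \eqref{eq:sg} bound the contribution by $Ce^{-n\rho^2}$.
\end{proof}

Since $|R|\le1$ and $|Q|\le C\ell$, it follows that
\[
\omega^2:=\nu(R^2+Q^2)+1/n\le C\rho^2 .
\]

\subsection{Removing one site}

A \emph{site} $v$ is a vertex, with spin $z_v=\sigma_v$, or a column of $\mathbf B$, with spin $z_v=u_v$. Deleting all observations that involve $v$ defines $L^v$, $\langle\cdot\rangle_v$, $\nu^v_g$ and $\nu^v$. Under $\nu^v$, the deleted observations have their null law and are independent of everything else. We write $\EE_v$ for the expectation over them. A superscript ``$-$'' on an overlap means that the summand of $v$ is omitted. This changes the overlap by $O(\ell/n)$.

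Write $F\prec b$ if $\|F\|_{L^k(\nu^v)}\lesssim b$ for every fixed $k$. We have
\begin{equation}\label{eq:mono}
\nu^v(R_S^{2k})\le\nu^v(R^{2k})\le\nu(R^{2k}),\qquad \nu^v(Q^{2k})\le\nu(Q^{2k}).
\end{equation}
The first inequality follows by expanding in the correlations $\langle\sigma_{i_1}\cdots\sigma_{i_{2k}}\rangle_v$. For the others, each side is the mean squared norm of the posterior mean of a tensor, and deleting observations decreases it. So $R_S\prec\rho$ and $Q\prec\rho$, by Lemma~\ref{lem:apriori}. We will also use the following consequence of Markov's and H\"older's inequalities:
\begin{equation}\label{eq:pull}
F\prec b,\quad F'\prec1\quad\Longrightarrow\quad\nu^v|FF'|\lesssim b\,(\nu^v|F'|+n^{-2}).
\end{equation}

Let $w^v(y,z)$ be the product of the factors of \eqref{eq:w} that involve $v$, with $z_v$ replaced by $y$. Averaging $y$ over the prior of the spin, define
\[
e_a=\Ep_y\,w^v(y,z^a),\qquad o_a=\Ep_y[y\,w^v(y,z^a)],\qquad Z=\langle e_1\rangle_v=L/L^v.
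\]
Let $F$ be a function of $k\le4$ replicas that does not involve the spin at $v$, and let $S\subset[k]$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\nu_g\Big(F\prod_{a\in S}z_v^a\Big)=\nu^v\big(f(Z)V\big),\qquad
V=\Big\langle F\prod_{a\in S}o_a\prod_{a\in[k]\setminus S}e_a\Big\rangle_v,
\end{equation}
where $f(Z)=Z^{1-k}g(\log L^v+\log Z)$. If $g$ and its first two derivatives are $O(1)$, then
\begin{equation}\label{eq:taylor}
|f(Z)-f(1)-f'(1)(Z-1)|\le C(1+Z^{-5})(Z-1)^2 .
\end{equation}

We claim that $Z^{-1}\prec1$. For a column, Jensen's inequality gives $e_a\ge e^{-\mu_a/2}$. For a vertex,
\[
e_a\ge\sqrt{w^v(1,z^a)\,w^v(-1,z^a)}\ge\exp\big(-C(1+\deg v+\|u^a\|^2/n)\big).
\]
Under $\nu^v$, the degree of $v$ is $\mathrm{Bin}(n-1,d/n)$ and $u^a$ has its prior law. So each moment of $1/e_a$ is bounded, and the claim follows from Jensen's inequality.

It remains to integrate the deleted observations. Take any fixed number of replicas and spin values $y_a$, and write $y_S=\prod_{a\in S}y_a$. Independence of the factors gives
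\begin{equation}\label{eq:kernel}
\EE_v\prod_aw^v(y_a,z^a)=\big(1+O(1/n)\big)\exp\Big(\sum_{|S|\ge2}y_ST_S\Big),
\end{equation}
where
\[
\begin{array}{lll}
\text{for a vertex:}&T_{ab}=t\lambda_a\lambda_bR^-_{ab}+Q_{ab}+h,\quad&T_S=td\,\big(\prod_{a\in S}\theta_a\big)R_S^-\quad(|S|\ge3);\\[3pt]
\text{for a column:}&T_{ab}=\sqrt{t\mu_a\mu_b}\,R_{ab},&T_S=0\quad(|S|\ge3).
\end{array}
\]
Let $T=\max_{|S|\ge2}|T_S|$. By \eqref{eq:mono} and $h^2\le1/n$, we have $T\prec\rho$ and $\nu^v(T^2)\lesssim\omega^2$.

The exponent in \eqref{eq:kernel} is always $O(\ell)$. It is $o(1)$ outside an event whose probability is smaller than every power of $n$. Such an event is negligible in all the expectations below, and the following expansions are understood off it. Expanding even powers in replicas shows in particular that $Z\prec1$, and that $V\prec b$ whenever $F\prec b$ with $b\in\{1,\rho\}$.

Expand the exponential in \eqref{eq:kernel} and average over the spins. By symmetry of the prior, a monomial $T_{S_1}\cdots T_{S_j}$ survives only if each replica lies in an appropriate number of the sets $S_i$. This number must be odd for a factor $o_a$, even for a factor $e_a$, and even and positive for a factor $e_a-1$. With $T_\emptyset=1$ and $|S|\ne1$, we obtain
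\begin{align}
\EE_v\Big[\prod_{a\in S}o_a\prod_{a\notin S}e_a\Big]&=T_S+\tO(T^2+1/n),\label{eq:k0}\\
\EE_v[o_1o_2]&=T_{12}+\tO(T^3+1/n),\label{eq:k1}\\
\EE_v[o_1o_2(e_3-1)]&=T_{13}T_{23}+\tO(T^3+1/n),\label{eq:k2}\\
\EE_v[o_1o_2(e_3-1)(e_4-1)]&=T_{34}T_{1234}+T_{134}T_{234}+\tO(T^3+1/n).\label{eq:k3}
\end{align}

\subsection{First order identities}

\begin{lemma}\label{lem:first}
Let $F$ and $S$ be as in \eqref{eq:bayes}, with $F\prec\rho$ and $|S|\ne1$. If $g$ and its first two derivatives are $O(1)$, then
\[
\nu_g\Big(F\prod_{a\in S}z_v^a\Big)=\nu_g^v(FT_S)+\tO(\rho\omega^2)=\nu_g(FT_S)+\tO(\rho\omega^2).
\]
\end{lemma}

\begin{proof}
Insert \eqref{eq:taylor} into \eqref{eq:bayes}, and note that $f(1)$ and $f'(1)$ do not depend on the deleted observations. By \eqref{eq:k0} and \eqref{eq:pull}, the term $f(1)V$ contributes $\nu^v_g(FT_S)+\tO(\rho\omega^2)$.

For the linear term, apply \eqref{eq:k0} to $ZV$, with $k+1$ replicas, and to $V$. The main terms cancel, leaving $\tO(\rho\omega^2)$. Similarly $\nu^v((Z-1)^2)\lesssim\omega^2$. Since $(1+Z^{-5})V\prec\rho$, the remainder is also $\tO(\rho\omega^2)$.

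This proves the first equality. The second is the first one applied to $FT_S$ and the empty set.
\end{proof}

Define $D_{ab}=Q_{ab}-t\mu_a\mu_bR_{ab}/\gamma$ and $D=D_{12}$. By the definition of a cell,
\begin{equation}\label{eq:cell}
t\lambda_a\lambda_bR_{ab}+Q_{ab}=t(x_a\cdot x_b)R_{ab}+D_{ab}=\big(1+\tau+O(n^{-1/3-\eta})\big)R_{ab}+D_{ab}.
\end{equation}

Let $v$ be a column. For $F\in\{R,D\}$, symmetry between the columns gives
\[
\nu_g(QF)=\gamma^{-1}\nu_g\big(\sqrt{t\mu_1\mu_2}\,F\,u_v^1u_v^2\big).
\]
Apply Lemma~\ref{lem:first}, first replacing $D$ by $D^-$ at a cost of $\tO(1/n)$. We get
\begin{equation}\label{eq:D}
\nu_g(DR)=\tO(\rho\omega^2),\qquad \nu(D^2)\lesssim1/n+\rho\omega^2 .
\end{equation}
Hence $\omega^2\le Cr+\tO(1/n+\rho\omega^2)$. Since $r\ge1/n$, this gives $\omega^2\lesssim r$. Now \eqref{eq:a} follows from \eqref{eq:cell} and \eqref{eq:D}.

Let $v$ be a vertex, and let $S=\{1,2\}$ or $S=\{1,2,3,4\}$. Symmetry between the vertices and Lemma~\ref{lem:first} give
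\[
\nu_g(R_S^2)=\frac{\nu_g(1)}{n}+\nu_g\Big(R_S^-\prod_{a\in S}\sigma_v^a\Big)=\frac{\nu_g(1)}n+\nu_g(R_S^-T_S)+\tO(\rho r).
\]
Restoring the omitted summands costs $\tO(\rho/n)$. For four replicas, $|td\prod_a\theta_a|\le(1+o(1))/d$ is bounded away from one, because $d>1$. This proves \eqref{eq:b}. For two replicas in regime (I), we have $h=0$ and $\rho r\lesssim\rho^3=n^{-1-\eta}$. So \eqref{eq:a} gives \eqref{eq:c}.

\subsection{The second order identity}

It remains to prove \eqref{eq:d}. We are in regime (II). Put
\[
\mathcal E=\omega n^{-1/2}+\sqrt\rho\,\omega^2,
\]
which dominates both $1/n$ and $\rho\omega^2$. Let $\beta$ be a bounded function of the parameter, and write $\beta_a=\beta(x_a)$. We claim that for either kind of site,
\begin{equation}\label{eq:second}
\nu_g(\beta_1\beta_2\,z_v^1z_v^2)=\nu_g(\beta_1\beta_2T_{12})-\nu_{g-g'}(\beta_1\beta_2T_{13}T_{23})+\tO(\mathcal E).
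\end{equation}

Use \eqref{eq:bayes} with $k=2$, $S=\{1,2\}$ and $F=\beta_1\beta_2$. Then $f'(1)=(g'-g)(\log L^v)$. By \eqref{eq:k1} and \eqref{eq:k2}, the constant and linear Taylor terms give the two main terms of \eqref{eq:second} in the cavity system, up to $\tO(\rho\omega^2+1/n)$. Lemma~\ref{lem:first} with $S=\emptyset$ transfers them to the full system.

For the remainder, note that $V=\langle\beta_1o_1\rangle_v^2$ is nonnegative. So \eqref{eq:pull} and \eqref{eq:k3} give
\[
\nu^v\big((1+Z^{-5})(Z-1)^2V\big)\lesssim\nu^v\big(|T_{34}T_{1234}|+|T_{134}T_{234}|\big)+\rho\omega^2+1/n.
\]
By Cauchy--Schwarz and \eqref{eq:multi}, the first term on the right is $\lesssim\omega\,\nu^v(R_{1234}^2)^{1/2}$. By Lemma~\ref{lem:first} and \eqref{eq:b}, $\nu^v(R^2_{1234})\lesssim1/n+\rho\omega^2$. This proves \eqref{eq:second}.

Apply \eqref{eq:second} to a column with $\beta=t^{1/4}\sqrt\mu$, and divide by $\gamma$. On the cell, $t^{3/2}\mu_1\mu_2\mu_3/\gamma=\kappa-1+O(n^{-1/6})$. Therefore
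\[
\nu_g(D)=-(\kappa-1)\,\nu_{g-g'}(R_{13}R_{23})+\tO(\mathcal E).
\]
Next apply \eqref{eq:second} to a vertex with $\beta=1$. By \eqref{eq:cell} and \eqref{eq:D}, $\nu((T_{ab}-R_{ab})^2)\lesssim1/n+\rho\omega^2$. So we may replace $T_{13}T_{23}$ by $R_{13}R_{23}$ at a cost of $\tO(\mathcal E)$. Using \eqref{eq:cell} for $T_{12}$, we find
\[
\nu_g(R)=(1+\tau)\nu_g(R)+\nu_g(D)+h\,\nu_g(1)-\nu_{g-g'}(R_{13}R_{23})+\tO\big(\mathcal E+\omega n^{-1/3-\eta}\big).
\]
The last two displays combine to give
\[
\kappa\,\nu_{g-g'}(R_{13}R_{23})=h\,\nu_g(1)+\tau\,\nu_g(R)+\tO\big(n^{-1/14}\omega^2+\omega n^{-1/3-\eta}\big).
\]
Finally, $\omega n^{-1/3-\eta}\le n^{-\eta/2}(\omega^2+n^{-2/3-\eta})$ and $\omega^2\lesssim r$. This proves \eqref{eq:d}, and completes the proof of Proposition~\ref{prop:cav}. \qed

\end{document}
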